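# OPTIMAL EXPONENTS FOR THE ACCURACY OF THE DETERMINISTIC MODEL OF ADAPTATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Derevitskii and Fradkov proved that an adaptation algorithm with steps at most $\gamma$ follows its stable averaged differential equation for all time, with mean square error $O(\gamma^\alpha)$ for some $\alpha>0$. The best exponent under their hypotheses is found. For a random initial vector, and for almost every fixed one, it is given by an explicit formula involving the dimension. In the plane it is twice the exponent that their proof approaches. Matching lower bounds are constructed in every dimension $m\ge2$. For an individual equation, the exponent is identified with the time-uniform Hölder exponent of the flow, and the stability hypothesis is replaced by a necessary and sufficient condition.

## 1. Introduction

We study algorithms of the form

$$c_k=c_{k-1}-\gamma_k[A(c_{k-1})+h_k]\qquad(k=1,2,\dots). \tag{1}$$

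Here $c_k\in R^m$, the steps $0<\gamma_k\le\gamma$ are nonrandom, the $h_k$ are martingale differences for a filtration $F_k$, and $c_0$ is $F_0$-measurable. The deterministic model of (1) is

$$dc/dt=-A(c),\qquad c(0)=c_0, \tag{2}$$

and $c_k$ is compared with $c(t_k)$, where $t_k=\gamma_1+\dots+\gamma_k$. The method was developed in [1, 2] and is surveyed in [3].

For Lipschitz $A$, Theorem 1 of [1] gives a mean square error $O(\gamma)$ on a bounded time interval. Theorem 2 of [1] gives $O(\gamma^\alpha)$ on the whole half-line when (2) has a quadratic Lyapunov function.

Sharper long-time results use either smoothness of $A$ [4, 5] or a contraction property [6, 7]. Lyapunov bounds [8] measure the distance to the equilibrium, rather than to the moving point $c(t_k)$. We know of no earlier improvement of the exponent under the hypotheses of [1], and of no lower bound that excludes $\alpha=1$.

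In Section 2 we improve the exponent and show that the new value is final. In Section 3 we determine what accuracy is possible for a given field $A$. Section 4 treats two concrete algorithms.

## 2. The Model with a Typical Initial Vector

The symbol $M$ denotes expectation, $\|\cdot\|$ the Euclidean norm, and $\phi_t$ the flow of (2). We use the conditions

$$\|A(c)-A(c')\|\le L\|c-c'\|,\qquad [A(c)-A(c')]^T(c-c')\ge-\ell\|c-c'\|^2, \tag{3}$$

$$M\{\|h_k\|^2\mid F_{k-1}\}\le L_2(1+\|c_{k-1}\|^2), \tag{4}$$

$$A(c)^TH(c-c_*)\ge\delta\,(c-c_*)^TH(c-c_*). \tag{5}$$

Here $H=H^T>0$, $L_2>0$, $0<\delta<L$ and $0<\ell\le L$. The choice $\ell=L$ is always allowed. These are therefore the hypotheses of Theorem 2 of [1], with $\delta$ renormalized and independence relaxed to the martingale property. Put

$$\kappa=\ell\min\Big\{1,\ \frac{(m-1)(L-\delta)}{L+\ell}\Big\},\qquad \alpha_m=\frac{\delta}{\delta+\kappa},\qquad \alpha_\infty=\frac{\delta}{\delta+\ell}. \tag{6}$$

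**Theorem 1.** Let (3)–(5) hold and let $\|c_0-c_*\|\le R$. There is $\gamma_0>0$ such that the following statements hold for $\gamma\le\gamma_0$.

(a) If $c_0$ has a bounded density, then for all $k$ and $N$

$$M\|c_k-c(t_k)\|^2\le K\gamma^{\alpha_m}, \tag{7}$$

$$M\max_{k\le N}\|c_k-c(t_k)\|^2\le K\Big(\gamma^{\alpha_m}+\sum_{k\le N}\gamma_k^2\Big). \tag{8}$$

The constant $K$ depends only on $m,L,\ell,L_2,H,\delta,c_*,R$ and the bound on the density.

(b) For Lebesgue-almost every nonrandom $c_0$ and all $k$,

$$M\|c_k-c(t_k)\|^2\le K(c_0)\,\gamma^{\alpha_m}\ln(1/\gamma).$$

The exceptional set does not depend on the noise or on the steps.

(c) For every $c_0$, inequalities (7) and (8) hold with $\alpha_\infty$ in place of $\alpha_m$. If $m=1$, they hold with exponent $1$.

Theorem 1 is proved in Appendix 1.\*

**Remark 1.** For $H=I_m$, the exponent constructed in [1] increases to $\delta/(\delta+L)$ as $\gamma_0\to0$. With $\ell=L$, formula (6) gives

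$$\alpha_1=1,\qquad \alpha_2=\frac{2\delta}{\delta+L},\qquad \alpha_3=\frac{\delta}{L}.$$

For $m\ge4$ it gives a strict gain exactly when $L/\delta<(m-1)/(m-3)$. In each fixed dimension $\alpha_m\to1$ as $L/\delta\to1$, while the exponent of [1] stays below $1/2$.

No further gain is possible, even for additive Gaussian noise.

**Theorem 2.** Let $m\ge2$, $0<\delta<L$ and $0<\ell\le L$. Let $\gamma_k\equiv\gamma$, and let the $h_k$ be independent standard normal vectors, independent of $c_0$. Consider the relation

$$\limsup_{\gamma\to0}\ \gamma^{-\alpha}\sup_kM\|c_k-c(t_k)\|^2=\infty. \tag{9}$$

(a) For each $\alpha>\alpha_\infty$ there are a field $A$ satisfying (3) and (5) with $H=I_m$, and a vector $c_0$, for which (9) holds.

(b) For each $\alpha>\alpha_m$ there are such a field and a nonempty bounded open set $U$ for which (9) holds for almost every $c_0\in U$. It also holds for $c_0$ uniformly distributed in $U$.

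Theorem 2 is proved in Appendix 2.†

**Corollary 1.** For $m\ge2$, the best exponent in the class (3)–(5) with $H=I_m$ is $\alpha_\infty$ for an arbitrary initial vector, and $\alpha_m$ for an initial vector with a bounded density and bounded support.

---

\* The exponent $\alpha_\infty$ in (c) comes from the argument of [1], which balances growth of the error against decay of the solution. The new steps are to carry the early noise back to the initial vector and to bound its effect by a volume argument (Lemma 3). Maximal functions were applied to flows in [9], and comparisons of length with volume are classical for quasiconformal maps [10].

† The construction borrows two familiar mechanisms: delayed loss of stability [11] and stretching with sawtooth shears, as in [12].

## 3. The Model of a Given Algorithm

We now fix $A$ satisfying (3), and require (5) only outside the interior of an ellipsoid

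$$\mathcal B=\{c:(c-c_*)^TH(c-c_*)\le R^2\}.$$

No stability is assumed inside $\mathcal B$.

Let $E(\gamma)$ be the supremum of $M\|c_k-c(t_k)\|^2$ over all $k$, all $c_0\in\mathcal B$, all steps $\gamma_k\le\gamma$, and all noises satisfying (4). Let $E_G(\gamma)$ be the same supremum for $\gamma_k\equiv\gamma$ and independent standard normal $h_k$. For $0<\beta\le1$, consider the condition

$$\|\phi_tx-\phi_ty\|\le C\|x-y\|^\beta\qquad(x,y\in\mathcal B,\ t\ge0). \tag{10}$$

**Theorem 3.** The following statements hold as $\gamma\to0$.

(a) We have $E(\gamma)=O(\gamma^\alpha)$ for some $\alpha>0$ if and only if (10) holds for some $\beta$ and $\operatorname{diam}\phi_t\mathcal B=O(t^{-p})$ for some $p>0$. One may then take $\alpha=\beta p/(p+1)$.

(b) Suppose that $\operatorname{diam}\phi_t\mathcal B$ decays exponentially, as it does when (5) holds everywhere. Then (10) implies that $E$ and $E_G$ are $O(\gamma^\beta\ln^2\gamma)$. Conversely, if either of them is $O(\gamma^\beta)$, then (10) holds.

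(c) We have $E(\gamma)=O(\gamma)$ if and only if there are $C,\lambda>0$ such that

$$\|\phi_tx-\phi_ty\|\le Ce^{-\lambda t}\|x-y\|\qquad(x,y\in\mathcal B,\ t\ge0). \tag{11}$$

Theorem 3 is proved in Appendix 3.

**Remark 2.** Sufficiency in (c) follows from a known telescoping argument; see [6, Corollary 2.2]. Our contribution in (c) is necessity.

**Remark 3.** Suppose that (5) holds everywhere and that $A$ is continuously differentiable near $c_*$. The flow then contracts in a small ellipsoid about $c_*$, so (11) holds. Under (5), exponents below $1$ therefore arise only from a lack of smoothness near the equilibrium.

## 4. Application to Two Adaptation Algorithms

Consider first the gradient algorithm $A=\nabla I$, with standard normal noise, for the functional given in polar coordinates by

$$I(c)=\tfrac12r^2(1+b\cos n\theta),\qquad 0<b<1,\qquad P=bn^2/2>1+b,$$

where $n$ is an integer. The field is Lipschitz, and (5) holds with $H=I_2$ and $\delta=1-b$. Put $\beta=(1+b)/P$ and $\sigma=|\sin(n\theta(0)/2)|$. Along solutions of (2), the quantity $\tan(n\theta/2)$ is multiplied by $e^{Pt}$. Hence

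$$J=\frac{\partial\theta(t)}{\partial\theta(0)}=\frac1{e^{-Pt}(1-\sigma^2)+e^{Pt}\sigma^2},\qquad r(t)=r(0)e^{-t}J^{-b/P}.$$

Treating the cases $e^{Pt}\sigma\le1$ and $e^{Pt}\sigma\ge1$ separately, we obtain for $r(0)\le1$

$$\|\partial c(t)/\partial\theta(0)\|\le Ce^{-t}J^{1-b/P}(1+e^{Pt}\sigma)\le C\sigma^{\beta-1}.$$

Integration along arcs, together with homogeneity of the flow, gives (10). On the other hand, the points of the unit circle with angles $0$ and $e^{-Pt}$ are at distance at least $e^{-(1+b)t}/C$ at time $t$. Thus $\beta$ cannot be increased.

By Theorem 3(b), the supremum of the valid exponents for this algorithm is $\beta$. For $b=1/2$ and $n=6$ it equals $1/6$, although $I$ grows quadratically and has only one critical point.

Consider next the reconstruction of $y=c_*^Tx$ from independent standard normal inputs by the algorithm

$$c_k=c_{k-1}-\gamma_k\psi(c_{k-1}^Tx_k-y_k)x_k,\qquad \psi(s)=s^3/(1+s^2).$$

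Conditions (3) and (4) hold. The field $A$ is monotone, so (10) holds with $\beta=1$. For $v=c-c_*$, the product $A(c)^Tv$ has order $\min(\|v\|^4,\|v\|^2)$, which gives $p=1/2$. Since $\|A(c)\|=O(\|v\|^3)$, condition (5) fails near $c_*$, and Theorem 2 of [1] does not apply. Theorem 3(a) still gives the uniform bound $O(\gamma^{1/3})$. We do not claim that this last exponent is optimal.

## APPENDIX 1

Take $c_*=0$ and put $|c|=(c^THc)^{1/2}$. Distances and spheres in this appendix refer to this Euclidean norm. After changing $R$, we have $|c_0|\le R$. We write $C$ for constants that do not depend on the steps or on the time, and $M_0=M\{\cdot\mid F_0\}$.

Conditions (3) and (5) give $A(0)=0$ and, for $t\ge0$,

$$|\phi_tx-\phi_ty|\le Ce^{\ell t}|x-y|,\qquad |\phi_{-t}x-\phi_{-t}y|\le Ce^{Lt}|x-y|, \tag{A.1}$$

$$\frac d{dt}|\phi_tx|\le-\delta|\phi_tx|,\qquad |A(x)|\le C|x|. \tag{A.2}$$

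Let $\Gamma(x)=\{\phi_tx:t\in R\}\cup\{0\}$. For $x\ne0$, this closed invariant set meets each sphere about $0$ exactly once.

We may assume that $\gamma\le1/2$. We may also assume that $t_k\to\infty$, since any finite run can be continued with steps $\gamma$ and no noise. Let $k_j$ be the first $k\ge0$ with $t_k\ge j$. Put $T_j=t_{k_j}\in[j,j+\tfrac12]$, $X_j=c_{k_j}$, and

$$\xi_j=\max_{k_{j-1}\le k\le k_j}|c_k-\phi_{t_k-T_{j-1}}X_{j-1}|,\qquad v_j=\sum_{k_{j-1}<k\le k_j}\gamma_k^2\le2\gamma.$$

**Lemma 1** (cf. [1, Theorem 1]). Assume (3) and (4), and assume (5) for $|c|\ge R$. For small $\gamma$, we have $M_0\xi_j^2\le Cv_j$ for all $j$.

**Proof.** Condition on $F_{k_{j-1}}$ and put $q=1+|X_{j-1}|^2$. One step multiplies the mean of $1+|c_k|^2$ by at most $1+C\gamma_k$, so this mean is at most $Cq$ throughout the block.

By Doob's inequality, the largest squared partial sum of the $\gamma_kh_k$ in the block has mean at most $Cqv_j$. The solution of (2) satisfies the Euler recursion with residuals at most $C\gamma_k^2\sqrt q$. The discrete Gronwall inequality now gives $M\{\xi_j^2\mid F_{k_{j-1}}\}\le Cqv_j$.

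Also, $|X_j|\le e^{-\delta/2}|X_{j-1}|+R+\xi_j$. Thus $s_j=(M_0|X_j|^2)^{1/2}$ satisfies $s_j\le(e^{-\delta/2}+C\sqrt\gamma)s_{j-1}+C$, and is bounded for small $\gamma$. ∎

**Lemma 2.** If $p,q\in\Gamma=\Gamma(x)$ and $t\ge0$, then

$$|\phi_tp-\phi_tq|\le Ce^{-\delta t}\big||p|-|q|\big|\le Ce^{-\delta t}|p-q|. \tag{A.3}$$

If $p\in\Gamma$ and $|w|=|p|$, then

$$|w-p|\le C\operatorname{dist}(w,\Gamma). \tag{A.4}$$

**Proof.** By symmetry, let $q=\phi_\tau p$ with $0\le\tau\le\infty$. Put $J=\int_0^\tau|\phi_up|\,du$. By (A.2), we have $|p|-|q|\ge\delta J$ and $|\phi_tp-\phi_tq|\le Ce^{-\delta t}J$. This proves (A.3).

If $q$ is a point of $\Gamma$ nearest to $w$, then $|p-q|\le C\big||w|-|q|\big|\le C|w-q|$. This proves (A.4). ∎

**Lemma 3.** Let $m\ge2$ and $\Lambda=(m-2)(L-\delta)-\delta$. There are measurable functions $G_n:R^m\setminus\{0\}\to[1,\infty]$, $n=0,1,\dots$, with the following two properties. First,

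$$\operatorname{mes}\{x:|x|\le R,\ G_n(x)>\lambda\}\le C/\lambda\qquad(\lambda>0). \tag{A.5}$$

Second, whenever $w\in\Gamma(y)$ and $e^{-\delta}\le e^{\delta n}|w|/|x|\le3$, we have

$$\operatorname{dist}(w,\Gamma(x))\le CG_n(x)e^{\Lambda n}|x-y|. \tag{A.6}$$

**Proof.** The fields $\rho^{-1}A(\rho c)$ satisfy (3) and (5) with the same constants, and (A.6) is invariant under scaling. It therefore suffices to treat $1/2<|x|\le1$ and then sum (A.5) over dyadic shells.

Let $S$ be the unit sphere, $d=m-1$ its dimension, and $\sigma$ its normalized surface measure. Let $B(u,r)$ denote an open geodesic cap. Let $\pi y$ be the point of $\Gamma(y)\cap S$. Define a bijection $P_n:S\to S$ by requiring $e^{-\delta n}P_nu\in\Gamma(u)$.

We have $\pi x=\phi_{-\tau}x$ with $0\le\tau\le\delta^{-1}\ln2$. Thus (A.1) and (A.4) give

$$|\pi x-\pi y|\le C|x-y|\qquad(y\ne0). \tag{A.7}$$

Similarly, $u=\phi_{-\tau}(e^{-\delta n}P_nu)$ with $0\le\tau\le n$. Therefore

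$$|u-u'|\le C\operatorname{dist}(u,\Gamma(u'))\le Ce^{(L-\delta)n}|P_nu-P_nu'|.$$

The same argument in forward time shows that $P_n$ is continuous. Hence $P_n$ is a homeomorphism that multiplies geodesic distances by at least $\eta=C^{-1}e^{-(L-\delta)n}\le1$.

Put $\mu_n(Z)=\sigma(P_nZ)$ and $g_n(u)=\sup_{r>0}r^{-d}\mu_n(B(u,r))$. Since $\mu_n$ is a probability measure, the Hardy–Littlewood inequality gives $\sigma\{g_n>\lambda\}\le C/\lambda$, with $C$ depending only on $d$.

Let $u,u'$ be at geodesic distance $r>0$, and let their images be at geodesic distance $\Delta$. The image of a shortest arc from $u$ to $u'$ is connected. It therefore contains a point at distance $i\eta r$ from $P_nu$ for each integer $0\le i\le\Delta/(\eta r)$. The caps of radius $\eta r/2$ about these points are disjoint and lie in $P_nB(u,2r)$. Comparing measures, we find

$$\frac{\Delta}{\eta r}(\eta r)^d\le Cg_n(u)r^d,\qquad\text{so}\qquad \Delta\le Cg_n(u)e^{(m-2)(L-\delta)n}r. \tag{A.8}$$

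The point $w$ is obtained from $e^{-\delta n}P_n\pi y$ by flowing for a time of bounded modulus. Hence

$$\operatorname{dist}(w,\Gamma(x))\le Ce^{-\delta n}|P_n\pi y-P_n\pi x|.$$

Together with (A.7) and (A.8), this proves (A.6) for $G_n(x)=\max\{1,g_n(\pi x)\}$.

Finally, the part of the shell where $\pi x\in Z$ lies in the image of $[0,\delta^{-1}\ln2]\times Z$ under the Lipschitz map $(t,u)\mapsto\phi_tu$. Its volume is at most $C\sigma(Z)$, which gives (A.5). ∎

**Proof of Theorem 1.** Put $\Gamma=\Gamma(c_0)$ and

$$D_j=\operatorname{dist}(X_j,\Gamma),\qquad \zeta_j=\sum_{l=1}^je^{-\delta(j-l)}\xi_l.$$

We shall find one random variable $W$ such that

$$D_j\le C(\zeta_j+W)\qquad\text{for all }j. \tag{A.9}$$

We first show how (A.9) is used. Let $p_j$ be a point of $\Gamma$ nearest to $X_j$, so that $p_0=c_0$. The points $p_j$ and $\phi_{T_j-T_{j-1}}p_{j-1}$ both lie on $\Gamma$, at distance at most $D_j+\xi_j+CD_{j-1}$. Telescoping with (A.3) gives

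$$|X_j-c(T_j)|\le C\sum_{l=1}^je^{-\delta(j-l)}(D_l+\xi_l).$$

For $k_{j-1}\le k\le k_j$, it follows from (A.9) and the Cauchy–Schwarz inequality that

$$|c_k-c(t_k)|^2\le CW^2+C\sum_{l=1}^je^{-\delta(j-l)/2}\xi_l^2. \tag{A.10}$$

By Lemma 1, the last sum has mean at most $C\gamma$. Its maximum over $k\le N$ has mean at most $C(\gamma+\sum_{k\le N}\gamma_k^2)$. It remains to construct $W$ and to estimate its second moment.

If $m=1$, then $\Gamma$ is a closed half-line or $\{0\}$. The flow multiplies the distance to this set by at most $e^{-\delta t}$, so $W=0$ will do.

Let $m\ge2$, and suppose first that $\kappa<\ell$. We may assume that $c_0\ne0$ and that all the numbers $G_n=G_n(c_0)$ are finite. By (A.2),

$$|X_j|\le e^{-\delta j}|c_0|+C\zeta_j.$$

If $|X_j|>2e^{-\delta j}|c_0|$, or if $X_j=0$, then $D_j\le|X_j|\le C\zeta_j$. Otherwise there is an integer $n\ge j$ with

$$2e^{-\delta(n+1)}|c_0|<|X_j|\le2e^{-\delta n}|c_0|.$$

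For any $0\le i\le j$, put $y=\phi_{-T_i}X_i$ and $w=\phi_{T_j}y$. Telescoping with (A.1) gives

$$|y-c_0|\le C\sum_{l\le i}e^{Ll}\xi_l,\qquad |X_j-w|\le C\sum_{i<l\le j}e^{\ell(n-l)}\xi_l.$$

If $|X_j-w|\ge|X_j|/2$, then $D_j\le2|X_j-w|$. If not, (A.6) applies with $x=c_0$. In both cases,

$$D_j\le C\sum_{l\le i}G_ne^{\Lambda n+Ll}\xi_l+C\sum_{i<l\le j}e^{\ell(n-l)}\xi_l.$$

The first weight increases with $l$ and the second decreases. Choosing $i$ where they cross, we get $D_j\le CZ_n$, where

$$Z_n=\sum_{l=1}^n\xi_l\min\{G_ne^{\Lambda n+Ll},\ e^{\ell(n-l)}\}.$$

Also $D_j\le|X_j|\le Ce^{-\delta n}$. Thus (A.9) holds with $W=\sup_n\min\{Z_n,e^{-\delta n}\}$.

The weights in $Z_n$ are $F_0$-measurable and decay geometrically on both sides of the crossing point. With $\theta=\ell/(L+\ell)\le1/2$, their value at that point is

$$G_n^\theta e^{\theta(L+\Lambda)n}=G_n^\theta e^{\kappa n},$$

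because $L+\Lambda=(m-1)(L-\delta)$. Minkowski's inequality and Lemma 1 give

$$M_0Z_n^2\le C\gamma G_ne^{2\kappa n}. \tag{A.11}$$

Write $\alpha=\alpha_m$, and define the real number $n_*$ by $\gamma e^{2\kappa n_*}=e^{-2\delta n_*}=\gamma^\alpha$. Fix $b\in(\alpha,1)$ and put $\mu=2(b-\alpha)(\kappa+\delta)>0$. Using $\min(u,v)\le u^bv^{1-b}$ for $n<n_*$, we obtain

$$M_0W^2\le C\sum_n\min\{\gamma G_ne^{2\kappa n},e^{-2\delta n}\}\le C\gamma^\alpha\Big(1+\sum_{n<n_*}G_n^be^{-\mu(n_*-n)}\Big). \tag{A.12}$$

If $c_0$ has a bounded density, then (A.5) and $b<1$ give $MG_n^b\le C$. This proves (a).

By (A.5) and the Borel–Cantelli lemma, almost every $c_0$ satisfies $G_n^b\le C(c_0)(n+1)$ for all $n$. Since $n_*=O(\ln(1/\gamma))$, this proves (b).

For arbitrary $c_0$, we may instead take $i=0$, so that $w\in\Gamma$. Then (A.9) holds with $Z_n=\sum_{l\le n}e^{\ell(n-l)}\xi_l$. Estimates (A.11) and (A.12) hold with $G_n$, $\kappa$, $\alpha$ replaced by $1$, $\ell$, $\alpha_\infty$. This proves (c), and also (a) and (b) when $\kappa=\ell$. ∎

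## APPENDIX 2

The exponents (6) are continuous in $(L,\ell,\delta)$. It therefore suffices to construct, for every small $a>0$, examples that satisfy (3) and (5) with constants $L+Ca$, $\ell+Ca$, $\delta-Ca$. One then applies the construction to $(L-\eta,\ell-\eta,\delta+\eta)$, with $\eta$ small and $Ca\le\eta$.

Put $d=m-1$ and

$$P=\ell+\delta,\qquad Q=\min\Big\{L-\delta,\frac P{d-1}\Big\},\qquad \vartheta=\frac{dQ}{P+Q},\qquad g=\frac{P+Q}d-Q,$$

with $Q=L-\delta$ when $d=1$. Then

$$0<\vartheta\le1,\qquad \kappa=\ell\vartheta,\qquad 0\le g\le P,\qquad g\vartheta=Q(1-\vartheta).$$

For $z\in R^d$, let $[z]$ be its coordinatewise truncation to $[-a,a]$. Coordinate indices are taken modulo $d$. We use three kinds of fields:

- the *contraction* $V^0(z)=-Q[z]$;
- the *stretches* $V^i(z)=-Q[z]+(P+Q)[z]_ie_i$, for $i\ge1$;
- for $d\ge2$, the *shears* $V^{i,\rho}(z)=Q\operatorname{dist}([z]_i,\rho\mathbb Z)e_{i+1}$.

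A field $V(s,z)$, equal to zero for $s\le0$, is formed by applying such fields in succession. To *apply a field for time* $u\ge1$ means to use it on an interval of length $u+1$, multiplied by the smaller of $1$ and the distance from $s$ to the ends of the interval. This multiplier has integral $u$.

For $c=(r,y)\in R\times R^d$, define

$$A(r,y)=(\delta r,-F(r,y)),\qquad F(r,y)=-\delta y+rV(-\delta^{-1}\ln r,\ y/r),$$

omitting the last term when $r\le0$. That term has norm at most $Ca|r|$. For $r>0$, we have almost everywhere

$$F_y=-\delta I_d+V_z,\qquad F_r=V-\delta^{-1}V_s-V_zz.$$

Recall that $\delta+Q\le L$ and $\ell\le L$, and that $Q\le P$ when $d\ge2$. Inspection of the three kinds of fields gives

$$\|F_y\|\le L,\qquad v^TF_yv\le\ell\|v\|^2,\qquad \|F_r\|\le C\min\{a,\|y\|/r\}. \tag{A.13}$$

During a contraction, $v^TF_yv\le0$. These bounds do not depend on which fields are applied or for how long. Thus $A$ satisfies (3) and (5) with $c_*=0$, $H=I_m$ and the required constants.

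Along a solution of (2) with $r>0$, the *clock* $s=-\delta^{-1}\ln r$ advances at unit speed, and $z=y/r$ satisfies $dz/ds=V(s,z)$. We parametrize solutions by the clock.

**Lemma 4.** Consider a family of such fields and solutions, indexed by $T\to\infty$, with $\|c_0\|\le C$ and initial clock in $[-C,0]$. Let

$$0\le s_1<s_2\le CT,\qquad s_2-s_1\to\infty,\qquad 0<\varepsilon\le e^{-T/C},$$

and put $\omega(s)=\exp(\ell\max\{s-s_1,0\})$. Assume the following.

1. Before $s_1$, the field is a contraction except during a total time at most $C$.
2. For $s_1\le s\le s_2$, the ball with center $z(s)$ and radius $T^3\varepsilon\omega(s)e^{\delta s}$ lies in $\{\|z\|\le T^{-2}\}$, and $V(s,\cdot)$ is affine on this ball.
3. The transition matrix $\Phi$ of $dv/ds=F_y(c(s))v$ satisfies $\|\Phi(s_2,s_1)\|\ge\omega(s_2)/C$.

Take $\gamma_k\equiv\gamma=\varepsilon^2$ and standard normal noise. For large $T$, the mean square error at step $k=\lfloor s_2/\gamma\rfloor$ is at least $\varepsilon^2\omega(s_2)^2/C'$. The constant $C'$ and the threshold for $T$ are uniform over families that satisfy the hypotheses uniformly.

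**Proof.** Realize the $c_k$ as the grid values of the process

$$dX=-A(X(\underline s))\,ds+\varepsilon\,dB,$$

where $\underline s$ is the last grid point and $B$ is a Brownian motion starting from zero. Let $\Omega$ be the event that, up to clock $s_2$, we have $\|B\|\le T$ and $B$ moves by at most $\sqrt\varepsilon$ within each step. Gaussian tail bounds show that the probability of $\Omega$ tends to $1$.

We work on $\Omega$. For small $\gamma$, conditions (3) and (5) give $\|c-\gamma A(c)\|\le\|c\|$. Hence $\|X-\varepsilon B\|$ grows by at most $C\gamma\varepsilon T$ per step. It follows that $\|X\|\le C$ and $\|X(s)-X(\underline s)\|\le C\varepsilon^{3/2}$.

Write $X-c=(\Delta_r,\Delta)$. The equation for the first coordinate is linear and stable, so $|\Delta_r|\le C\varepsilon T$. If $B'$ denotes the last $d$ coordinates of $B$, then

$$d\Delta=[F(r,y+\Delta)-F(r,y)+f]\,ds+\varepsilon\,dB',$$

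$$f=F(r+\Delta_r,y+\Delta)-F(r,y+\Delta)+O(\varepsilon^{3/2}).$$

By (A.13), $\|f\|\le C\varepsilon T$. The function $u=\|\Delta-\varepsilon B'\|$ satisfies $u'\le\ell u+C\varepsilon T$, and $u'\le C\varepsilon T$ during contractions. Condition 1 therefore gives

$$\|\Delta(s)\|\le C\varepsilon T^2\omega(s).$$

On $[s_1,s_2]$, the point $(y+\Delta)/r$ thus lies in the ball of condition 2. Consequently $F(r,y+\Delta)-F(r,y)=F_y(c(s))\Delta$. The same condition gives $|\Delta_r|/r\le CT^{-4}$ and $\|y+\Delta\|/r\le T^{-2}$. By (A.13), the bound on $f$ improves to $\|f\|\le C\varepsilon/T$.

Let $s\in[s_2-C,s_2]$ be the clock at step $k$. Since $\|\Phi(s,\tau)\|\le e^{\ell(s-\tau)}$, we have on $\Omega$

$$\Delta(s)=\Phi(s,s_1)\Delta(s_1)+\varepsilon\int_{s_1}^s\Phi(s,\tau)\,dB'(\tau)+O(\varepsilon\omega(s_2)/T).$$

On the whole probability space, the second term is Gaussian and independent of the first. By condition 3 and $\|F_y\|\le L$, there is a unit vector $e$ such that $\|e^T\Phi(s,\tau)\|\ge\omega(s_2)/C$ for all $\tau\in[s_1,s_1+1]$. The component of the Gaussian term along $e$ therefore has standard deviation at least $\varepsilon\omega(s_2)/C$.

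With probability at least $1/2$, the sum of the first two terms has norm at least $\varepsilon\omega(s_2)/C$, for a larger $C$. Intersecting this event with $\Omega$ proves the lemma. ∎

**Proof of Theorem 2.** (a) Take $V=\min(s,1)V^1$ for $s\ge0$, and take $c_0=(1,0)$, so that $z\equiv0$. Lemma 4 applies with $s_1=0$, $s_2=T$ and $\varepsilon=T^{-5}e^{-PT}$. The mean square error is at least

$$T^{-10}e^{-2\delta T}/C=\gamma^{\alpha_\infty+o(1)}.$$

(b) Let $c_0$ be uniformly distributed in

$$U=\{(r,y):1<r<2,\ \max_i|y_i|<ar/2\}.$$

We build $V$ in stages. Suppose that it is defined up to clock $s_0$, and that $z(s_0)$ has a bounded density supported in $[-a/2,a/2]^d$. This holds for $s_0=0$.

Fix a large integer $n$. From now on, $C$ may depend on $n$ and on the earlier stages. For large $T$, put

$$w=\vartheta T/n,\qquad \lambda=e^{(P+Q)w},\qquad S_i=\lambda^{-2}e^{-g(n-i)w}\quad(0\le i\le n).$$

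The stage begins with the contraction, applied for time $Q^{-1}\ln(1/S_0)$ and ending at clock $s_1$. Then, for $i=1,\dots,n$, we apply $V^i$ for time $w$. If $d\ge2$ and $i<n$, this stretch is followed by $V^{i,S_i}$ for time $1$. Let $s_2$ be the end of the stage. Condition 1 of Lemma 4 holds by construction.

*Size of $z$.* The contraction gives $\|z(s_1)\|\le CS_0$. Ignore the truncation for the moment. In successive stretches of total time $u$, any one axis is stretched for time at most $u/d+w$. Each coordinate is therefore multiplied by at most $\lambda e^{gu}$. The $i$-th shear adds a vector of norm at most $QS_i$. Hence, during the $i$-th stretch and shear,

$$\|z\|\le C\lambda S_i\le C/\lambda. \tag{A.14}$$

For large $T$, the truncation is thus indeed inactive.

*Avoidance of corners.* The contraction multiplies volumes by $S_0^d$, each stretch multiplies them by $e^{dgw}$, and the shears preserve them. At the start of the $i$-th shear, the density of $z$ is therefore at most $CS_i^{-d}$.

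Call $c_0$ *good* if, for every shear $V^{i,S_i}$ of the stage, we have at its start

$$\operatorname{dist}(z_i,\tfrac12S_i\mathbb Z)\ge\lambda^{-d-1}S_i.$$

The coordinate $z_i$ is constant during that shear. Within the region (A.14), the excluded slabs have volume at most $CS_i^d/\lambda$. Thus $c_0$ is good with probability at least $1-C/\lambda$.

Choose $\varepsilon$ by $\varepsilon\omega(s_2)e^{\delta s_2}=\lambda^{-d-4}$. On $[s_1,s_2]$ we then have

$$\varepsilon\omega(s)e^{\delta s}=\lambda^{-d-4}e^{-P(s_2-s)}.$$

Since $P\ge g$, this is at most $\lambda^{-d-2}S_i$ during the $i$-th shear. As $\lambda$ grows exponentially in $T$, condition 2 holds for every good $c_0$.

*Growth of perturbations.* For good $c_0$,

$$\Phi(s_2,s_1)=e^{-\delta(s_2-s_1)}D_nN_{n-1}\cdots N_1D_1.$$

Here $D_i=e^{Pw}(e_ie_i^T+O(1/\lambda))$ and $N_i=I_d\pm Qe_{i+1}e_i^T$, with the factors $N_i$ absent when $d=1$. We have $e_{i+1}^TN_ie_i=\pm Q$ and $s_2-s_1=nw+O(1)$. Therefore $\|\Phi(s_2,s_1)\|\ge e^{\ell nw}/C$, which is condition 3.

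*The exponent.* From $g\vartheta=Q(1-\vartheta)$ we get $s_2=T+O(T/n)+O(1)$. Also $\ln\omega(s_2)=\kappa T+O(1)$ and $\ln\lambda=O(T/n)$. The constants in $O(T/n)$ depend only on $m,L,\ell,\delta$. Hence

$$\lim_{T\to\infty}\frac{\ln(\varepsilon^2\omega(s_2)^2)}{\ln\gamma}=\frac{\delta+O(1/n)}{\delta+\kappa+O(1/n)}.$$

Choose $n$ so that this limit is less than $\alpha$. At stage number $\nu$, take $T$ so large that $\gamma\le1/\nu$, that $c_0$ is good with probability at least $1-2^{-\nu}$, and that Lemma 4 gives a mean square error at least $\nu\gamma^\alpha$ for all good $c_0$.

These estimates hold however $V$ is continued after $s_2$, since (A.13) does not depend on the continuation. By (A.14), the induction hypothesis holds at $s_2$.

By the Borel–Cantelli lemma, almost every $c_0\in U$ is good at all sufficiently late stages. This gives (9). At each stage, the step $k=\lfloor s_2/\gamma\rfloor$ is the same for all good $c_0$, so (9) also holds for uniformly distributed $c_0$. ∎

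## APPENDIX 3

**Lemma 5.** Let $\gamma L<1$, and let $a_k,b_k$ be the noiseless trajectories of (1) with step $\gamma$, starting from distinct points $x,y\in\mathcal B$. Put $d_k=\|a_k-b_k\|>0$. Then, for every $N$,

$$d_N^2\min\Big\{1,\ L_2\gamma^2\sum_{k=1}^Nd_k^{-2}\Big\}\le16E(\gamma). \tag{A.15}$$

**Proof.** Start (1) at $x$ and put $p_k=\min\{1,L_2\gamma^2d_k^{-2}\}$. As long as all earlier noise terms are zero, let $h_k$ take each of the values $\pm(b_k-a_k)/\gamma$ with probability $p_k/2$, and the value zero otherwise. After the first nonzero term, let the noise be zero.

This noise is a martingale difference sequence satisfying (4). The event $c_N=b_N$ has probability at least

$$\tfrac12\Big(1-\prod_{k\le N}(1-p_k)\Big)\ge\tfrac14\min\Big\{1,\sum_{k\le N}p_k\Big\}.$$

Zero noise is also admissible, so $M\|c_N-a_N\|^2\le4E(\gamma)$. These two estimates give (A.15). ∎

**Proof of Theorem 3.** *Sufficiency.* We use the blocks and the norm $|\cdot|$ of Appendix 1. The set $\mathcal B$ is forward invariant, and

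$$\operatorname{dist}(X_j,\mathcal B)\le e^{-\delta/2}\operatorname{dist}(X_{j-1},\mathcal B)+\xi_j.$$

Let $Y_j$ be the point of $\mathcal B$ nearest to $X_j$. By Lemma 1, both $|X_j-Y_j|$ and $\xi_j'=|Y_j-\phi_{T_j-T_{j-1}}Y_{j-1}|$ have mean square at most $C\gamma$. For $0\le i\le j$,

$$|Y_j-c(T_j)|\le\sum_{l=i+1}^j|\phi_{T_j-T_l}Y_l-\phi_{T_j-T_{l-1}}Y_{l-1}|+|\phi_{T_j-T_i}Y_i-c(T_j)|. \tag{A.16}$$

The last term vanishes when $i=0$. Within a block, $|c_k-c(t_k)|\le\xi_{j+1}+C|X_j-c(T_j)|$.

Under (11), take $i=0$. The $l$-th summand is at most $Ce^{-\lambda(j-l)}\xi_l'$, so $E(\gamma)\le C\gamma$.

Under (10), take $i=\max\{0,j-n\}$ with $n\ge2$. The $l$-th summand is at most $C(\xi_l')^\beta$. By the Jensen and Minkowski inequalities,

$$\sqrt{E(\gamma)}\le Cn\gamma^{\beta/2}+C\operatorname{diam}\phi_{n-1}\mathcal B.$$

Choose $n$ of order $\gamma^{-\beta/(2p+2)}$ for (a), and a large multiple of $\ln(1/\gamma)$ for (b). The same bounds apply to $E_G$, because standard normal noise satisfies (4) with $L_2=m$.

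*Necessity for $E$.* Suppose that $E(\gamma)\le K\gamma^\alpha$ with $0<\alpha\le1$, and put $d(t)=\|\phi_tx-\phi_ty\|$. In Lemma 5 we have $|d_k-d(k\gamma)|\le2\sqrt{E(\gamma)}$. We use (A.15) in three ways.

First, let $\gamma=\|x-y\|^2$ be small. Since $d_k\le e^{Lk\gamma}\sqrt\gamma$, the minimum in (A.15) is bounded away from zero when $N\gamma\ge1$. Hence $d(N\gamma)\le C\|x-y\|^\alpha$ for these $N$. The remaining times are covered by (A.1), and distant pairs by the boundedness of $\mathcal B$. This proves (10) with $\beta=\alpha$.

Second, for large $t$ take $\gamma=2/t$ and $N=\lceil\gamma^{-2}\rceil$. Since $d_k\le C$, the minimum is again bounded away from zero. We have $N\gamma\le t$, and the sets $\phi_t\mathcal B$ decrease with $t$. Thus $\operatorname{diam}\phi_t\mathcal B\le Ct^{-\alpha/2}$, which completes (a).

Third, let $\alpha=1$. Fix $t>0$ and let $\gamma=t/N\to0$. Dividing (A.15) by $\gamma$ gives in the limit

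$$d(t)^2J(t)\le C,\qquad J(t)=\int_0^td(s)^{-2}\,ds.$$

We finish by a classical argument (cf. [13]). The inequality says that $J'\ge J/C$, and we have $J(1)\ge e^{-2L}d(0)^{-2}$. Therefore, for $t\ge1$,

$$d(t)^2\le C/J(t)\le C'e^{-t/C}d(0)^2.$$

With (A.1) for $t\le1$, this proves (11).

*Necessity for $E_G$.* We use coupling by a change of measure (cf. [14]). Let $\gamma=\|x-y\|^2$ be small and put $n=\lceil1/\gamma\rceil$. Start $c_k$ at $x$, and define

$$c_k'=c_k+\max\{1-k/n,0\}(y-x).$$

Then $c_k'$ solves (1) from $y$ with noise $h_k+u_k$, where

$$u_k=A(c_{k-1})-A(c_{k-1}')+(y-x)/(n\gamma)\quad(k\le n),\qquad u_k=0\quad(k>n).$$

The $u_k$ are predictable, and $\sum\|u_k\|^2\le C$. Under the measure with density

$$Z=\exp\Big(-\sum u_k^Th_k-\tfrac12\sum\|u_k\|^2\Big),$$

the vectors $h_k+u_k$ are independent and standard normal. Moreover, $MZ^{-1}\le e^C$. By the Cauchy–Schwarz inequality,

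$$M\|c_k'-\phi_{k\gamma}y\|\le(MZ^{-1})^{1/2}\big(MZ\|c_k'-\phi_{k\gamma}y\|^2\big)^{1/2}\le C\sqrt{E_G(\gamma)}.$$

Since $c_k'=c_k$ for $k\ge n$, we get $d(k\gamma)\le C\sqrt{E_G(\gamma)}$ for these $k$. As above, $E_G(\gamma)=O(\gamma^\beta)$ now implies (10). ∎

## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Avtomat. i Telemekhan., No. 1, 67–75 (1974).
2. L. Ljung, "Analysis of recursive stochastic algorithms," IEEE Trans. Automat. Control, 22, No. 4 (1977).
3. N. O. Amelina, O. N. Granichin, and A. L. Fradkov, "The method of averaged models for discrete-time adaptive systems," Autom. Remote Control, 80, No. 10, 1755–1782 (2019).
4. B. Kumar, V. Borkar, and A. Shetty, "Non-asymptotic error bounds for constant stepsize stochastic approximation for tracking mobile agents," arXiv:1802.07759 (2018).
5. S. Allmeier and N. Gast, "Computing the bias of constant-step stochastic approximation with Markovian noise," arXiv:2405.14285 (2024).
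6. K. Schuh and I. Souttar, "Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems," arXiv:2412.05239 (2024).
7. Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922 (2026).
8. Z. Chen and S. T. Maguluri, "Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework," arXiv:2605.31309 (2026).
9. G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," J. Reine Angew. Math., 616 (2008).
10. J. Väisälä, Lectures on n-Dimensional Quasiconformal Mappings, Springer (1971).
11. A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations. I," Differential Equations, 23 (1987).
12. T. M. Elgindi, K. Liss, and J. C. Mattingly, "Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$," arXiv preprint (2023).
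13. W. A. Coppel, Stability and Asymptotic Behavior of Differential Equations, Heath (1965).
14. M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," Bull. Sci. Math., 130 (2006).
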